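# The Precision of One Round of Subsampled ℓ₁ Regression on MapReduce

Claude

*Autonomous unpublished manuscript*

## Abstract

One MapReduce pass can deliver independent row samples of an ℓ₁ regression problem to many reducers. We ask how much precision can be gained by combining their outputs. Suppose the problem has $n$ columns, each of $N$ reducers receives $r$ i.i.d. rows from a well-conditioned (Lewis-type) sampling distribution, and each sends $B$ bits to a final reducer that holds no data. We prove that the best worst-case relative error is
$$\tilde\Theta\left(\sqrt{\frac{n}{Nr}}+\min\left\{\sqrt{\frac nr},\ \Big(\frac nr\Big)^{1/4}\frac{n}{\sqrt{NB}}\right\}\right),$$
provided that $n$, $r/n$ and $B/n$ are at least polylogarithmic in $Nr$. No noise model is assumed, and the lower bound allows arbitrary messages. For large $N$, matching the pooled sample up to logarithmic factors therefore costs about $\sqrt{nr}$ rows per reducer. The upper bound comes from emitting a few rows together with their local dual multipliers. We also give an example in which the subsampled solutions alone, even exponentially many in $n$, leave error $\Omega(\sqrt{n/r})$.

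## 1 Introduction

On very large data sets, reading the input can cost more than computing with it, so one wants as much precision as possible from each pass. In this paper we determine, up to logarithmic factors, what one round of i.i.d. row sampling and local computation can deliver for ℓ₁ regression.

### 1.1 MapReduce and Multiple Subsamples

The robust regression method of (Meng & Mahoney, 2013) conditions the matrix, samples its rows, and finishes with cutting-plane iterations. In the sampling stage, their Algorithm 2, each of $N$ reducers receives about $r$ rescaled rows and emits the solution of its own subproblem. The authors observe that having several solutions can improve precision or reliability, but they do not quantify the gain.

With ideal conditioning, one reducer achieves error about $\sqrt{n/r}$, and a machine holding all the samples would achieve about $\sqrt{n/(Nr)}$. We ask how much of this gap can be closed if the reducers may emit anything that fits in a given number of bits.

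### 1.2 Our Main Results

Let $P$ be the distribution of a sampled row of $A\in\mathbb R^{m\times n}$ after division by its sampling probability. Given $c\ne0$, the problem is
$$f^*=\min_{c^Tx=1}f(x),\qquad f(x)=\|Ax\|_1=\mathbb E_{a\sim P}|a^Tx| .$$
We call a finitely supported $P$ *balanced* if
$$\|a\|_2^2\le12n\ \text{ always},\qquad \mathbb E\,aa^T\succeq I. \tag{1}$$
Every matrix of full column rank has a basis in which sampling by Euclidean row norms is balanced (Section 2).

In a *one-round protocol*, each of $N$ reducers receives $r$ independent draws from $P$ and emits $B$ bits. A final reducer reads the messages and returns a feasible $\hat x$. All parties know $c$ and may share randomness, but they have no other access to $P$. Computation is unrestricted. Let $\epsilon^*(n,r,N,B)$ be the infimum of those $\epsilon$ for which some protocol achieves $f(\hat x)\le(1+\epsilon)f^*$ with probability $0.9$, for every $c$ and every balanced $P$.

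Throughout, $L=\log(Nr)$, the symbol $\lesssim$ hides an absolute constant, and a tilde hides powers of $L$.

**Theorem 1.** *There is a constant $C_0$ such that, if $n\ge C_0L$, $r\ge C_0nL^3$ and $B\ge C_0nL$, then*
$$L^{-6}\mathcal E\lesssim\epsilon^*(n,r,N,B)\lesssim L^3\mathcal E,\qquad 
\mathcal E=\sqrt{\frac{n}{Nr}}+\min\left\{\sqrt{\frac nr},\ \Big(\frac nr\Big)^{1/4}\frac{n}{\sqrt{NB}}\right\}.$$
*The protocol attaining the upper bound only samples rows and solves linear programs. If $NB\ge nr$, the lower bound holds even for bounded responses: $c$ is a multiple of the first coordinate vector, and every residual of the zero predictor $c/\|c\|_2^2$ has magnitude at most $18f^*$.*

In this range of parameters, and ignoring powers of $L$, the theorem has three consequences.

- **Threshold for any gain.** No protocol improves on a single subsampled solution until the total communication reaches $n\sqrt{nr}$ bits.
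- **Price of pooled precision.** When $N$ exceeds a large power of $L$, error $\sqrt{n/(Nr)}$ requires $n\sqrt{nr}$ bits per reducer, and this many suffice. For large $r$, an $n\times n$ summary with $O(L)$-bit entries is too small.
- **Machines of equal size.** If the final reducer may read as much as any other, so that $NB\approx nr$, and $N\ge\sqrt{r/n}$, then the best error is $(n/r)^{3/4}$.

Theorem 2, in Section 4, gives a stronger limitation when the reducers emit only their solutions.

### 1.3 Prior Related Work

Sampling by Lewis weights gives error $\tilde O(\sqrt{n/r})$ from $r$ rows (Bourgain et al., 1989; Talagrand, 1990; Cohen & Peng, 2015), and sparsifiers with $O(n/\epsilon^2)$ rows exist (Reis & Rothvoss, 2026). The first term of $\mathcal E$ is the familiar sample-size lower bound; see (Parulekar et al., 2021). Table 1 compares the resulting bounds with ours.

| | relative error |
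|---|---|
| one subsampled solution | $\sqrt{n/r}$ |
| forwarding $S$ sampled rows | $\sqrt{n/S}$ |
| sample-size lower bound | $\sqrt{n/(Nr)}$ |
| Theorem 1, upper and lower bound | $(n/r)^{1/4}\sqrt{n/S}$ |

*Table 1. Bounds up to logarithmic factors, for $S=NB/n$ between $\sqrt{nr}$ and $N\sqrt{nr}$.*

Averaging local solutions was analyzed for smooth losses by (Zhang et al., 2012), and for quantile regression with regular conditional densities by (Volgushev et al., 2019). (Tan et al., 2022) treat quantile regression with several rounds. (Shamir et al., 2014) give an example where averaging fails. (Vempala et al., 2020) study ℓ₁ regression with arbitrarily partitioned rows.

Two lower bounds are closest to ours. (Arjevani & Shamir, 2015) prove an $\Omega(n^2)$-bit bound for one-round minimization of related quadratics, and note that their constructions do not cover randomly partitioned data. (Salehkaleybar et al., 2021) treat i.i.d. data with general smooth losses and a strongly convex mean. In fixed dimension, their communication term for the parameter error is $r^{-1/2}(NB)^{-1/n}$. Both works force the messages to describe a function at many candidate solutions, and we borrow this idea. Our task is to realize it with i.i.d. absolute-value losses and with sharp dependence on all four parameters. We know of no earlier matching bounds for this problem.

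Our algorithm is related to the use of estimated residual signs by (Portnoy & Koenker, 1997) and to the linear corrections of (Shamir et al., 2014). Other borrowed tools are credited where they appear.

## 2 Background and Overview

By (Lewis, 1978), there is a basis in which the nonzero rows of $A$ are $w_iu_i/\sqrt n$, with $w_i>0$, unit vectors $u_i$, and $\sum_iw_iu_iu_i^T=I$. Sampling with probabilities $w_i/n$ then gives $a=\sqrt n\,u_i$, which satisfies (1). We take a balanced distribution as given and do not charge for conditioning.

Put $R=\sqrt{12n}$. From $\|x\|_2^2\le\mathbb E(a^Tx)^2\le R\|x\|_2f(x)$ we get
$$\|x\|_2/R\le f(x)\le R\|x\|_2. \tag{2}$$

We also need a standard bound on what a short message can reveal; compare (Barnes et al., 2020).

**Lemma 1.** *Suppose $\mathbb Ee^{\langle t,U\rangle}\le e^{\sigma^2\|t\|_2^2/2}$ for all $t$, and $\Pi$ takes at most $2^B$ values. Then $\mathbb E\|\mathbb E[U\mid\Pi]\|_2^2\le2\sigma^2B$.*

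*Proof.* Let $u_\pi=\mathbb E[U\mid\Pi=\pi]$. Jensen's inequality gives $\Pr(\pi)e^{\langle t,u_\pi\rangle}\le e^{\sigma^2\|t\|_2^2/2}$. Taking $t=u_\pi/\sigma^2$ yields $\|u_\pi\|_2^2\le2\sigma^2\log(1/\Pr(\pi))$. Now average over $\pi$. □

Both bounds reflect the same effect. A reducer's dual solution accounts for all but about a $\sqrt{n/r}$ fraction of the loss near the optimum, and sampling only the remainder reduces the error by $(n/r)^{1/4}$. In the hard instance, about that fraction of the rows determines the answer, and no single reducer can tell which rows these are.

## 3 One-round ℓ₁ Regression on MapReduce

### 3.1 Sampling with Dual Multipliers

Let $f_\nu(x)=\frac1r\sum_i|a_{\nu i}^Tx|$ be the objective of reducer $\nu$, and let $f_\nu^*$ be its constrained minimum. Linear programming duality provides $s_{\nu i}\in[-1,1]$ with $\frac1r\sum_is_{\nu i}a_{\nu i}=f_\nu^*c$. Hence, for every feasible $x$,
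$$f_\nu(x)-f_\nu^*=\frac1r\sum_i\big(|a_{\nu i}^Tx|-s_{\nu i}a_{\nu i}^Tx\big), \tag{3}$$
and every summand is nonnegative.

> **Algorithm 1.** Sampling with dual multipliers.
>
> **Reducer $\nu$:** Compute the multipliers $s_{\nu i}$. Emit $b$ of the pairs $(a_{\nu i},s_{\nu i})$, chosen uniformly with replacement.
>
> **Final reducer:** Using the $S=Nb$ pairs received, minimize $\psi(x)=\frac1S\sum(|a^Tx|-s\,a^Tx)$ subject to $c^Tx=1$.

The analysis uses a localized form of the entropy argument of (Bourgain et al., 1989). Let $\Gamma=nL^3$ and $\mathcal C=\{x:f(x)\le1\}$.

**Lemma 2.** *Let $P$ be balanced and $n,S\le Nr$. Let $(a_i,s_i)$, $i\le S$, be independent pairs, not necessarily identically distributed, with $a_i$ in the support of $P$ and $|s_i|\le1$. Put $\phi_i(x)=|a_i^Tx|-s_ia_i^Tx$. For $\mathcal D\subseteq\mathcal C$ and $V=\sup_{\mathcal D}\frac1S\sum_i\mathbb E\phi_i$,*
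$$\mathbb E\sup_{\mathcal D}\Big|\frac1S\sum_i(\phi_i-\mathbb E\phi_i)\Big|\lesssim\sqrt{\Gamma V/S}+\Gamma/S .$$

*Proof.* Whitening does not increase row norms, so assume $\mathbb E_Paa^T=I$. For $x\in\mathcal C$ we have $|a^Tx|\le R^2$ by (2). Thus, for every vector $g$ and every $t>0$,
$$g^Tx=\mathbb E_P[(a^Tg)(a^Tx)]\le t+R^2\,\mathbb E_P(|a^Tg|-t)_+ .$$
Taking $g$ standard Gaussian and $t=2R\sqrt{\log R}$ gives $\mathbb E\sup_{\mathcal C}g^Tx\lesssim\sqrt{nL}$.

Fix the pairs and let $\|x\|_*=\max_i|a_i^Tx|$, so that $\mathbb E\|g\|_*\lesssim\sqrt{nL}$. Write $\mathcal N$ for covering numbers and $B_2$ for the Euclidean unit ball. The Sudakov and dual Sudakov inequalities (Ledoux & Talagrand, 1991, §3.3) state that
$$\log\mathcal N(\mathcal C,\|\cdot\|_2,\rho)\lesssim\frac{(\mathbb E\sup_{\mathcal C}g^Tx)^2}{\rho^2},\qquad
\log\mathcal N(\rho B_2,\|\cdot\|_*,t)\lesssim\frac{\rho^2(\mathbb E\|g\|_*)^2}{t^2}.$$
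Composing the two covers with $\rho^2=t$ gives $\log\mathcal N(\mathcal C,\|\cdot\|_*,t)\lesssim nL/t$.

Let $\phi=(\phi_i)_i$ and $H=\sup_{\mathcal D}\sum_i\phi_i$. Since $\phi_i\ge0$, for $x,x'\in\mathcal D$ we have
$$\|\phi(x)-\phi(x')\|_2^2\le4H\|x-x'\|_*,\qquad\|\phi(x)\|_2^2\le2R^2H .$$
So $\phi(\mathcal D)\cup\{0\}$ has Euclidean metric entropy $\lesssim nLH/u^2$ at each scale $u\le R\sqrt{2H}$. For independent uniform signs $\eta_i$, Dudley's chaining bound, stopped at scale $\sqrt{H/S}$, gives
$$\mathbb E_\eta\sup_{\mathcal D}\Big|\sum_i\eta_i\phi_i\Big|\lesssim\sqrt H+\int_{\sqrt{H/S}}^{R\sqrt{2H}}\frac{\sqrt{nLH}}u\,du\lesssim\sqrt{\Gamma H}.$$
Let $\Delta$ be the expectation in the lemma. Then $\mathbb EH\le S(V+\Delta)$, and symmetrization yields $\Delta\lesssim\sqrt{\Gamma(V+\Delta)/S}$. Solving for $\Delta$ proves the claim. □

*Proof of the upper bound in Theorem 1.* Put $\delta=\sqrt{\Gamma/r}$, which is small because $C_0$ is large. Let $\bar f=\frac1N\sum_\nu f_\nu$ and $\zeta=\frac1N\sum_\nu f_\nu^*$.

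By Lemma 2 with all $s_i=0$, the quantity $\Delta_\nu=\sup_{\mathcal C}|f_\nu-f|$ has mean $\lesssim\delta$. In particular, one local solution has relative error $\lesssim\delta$ with probability $0.9$. Also $f_\nu^*\ge(1-\Delta_\nu)f^*$. Applying the lemma to the pooled sample as well, Markov's inequality gives, with probability $0.95$,
$$\sup_{\mathcal C}|\bar f-f|\lesssim\delta/\sqrt N,\qquad f^*-\zeta\lesssim\delta f^*. \tag{4}$$

Suppose $\sqrt{\Gamma r}\le S\le Nr$. Let $\epsilon_1=\delta/\sqrt N+\sqrt{\delta\Gamma/S}\le2\delta$, and let $\epsilon=C\epsilon_1\le1$ for a large constant $C$. Consider
$$\mathcal D=\{x:c^Tx=1,\ f(x)\le(1+\epsilon)f^*\}\subseteq2f^*\mathcal C.$$
Condition on samples satisfying (4). The emitted pairs are then independent. By (3), $\mathbb E\psi=\bar f-\zeta$ on $\mathcal D$, and this is $\lesssim C\delta f^*$. Apply Lemma 2 to $\mathcal D/(2f^*)$ and use $\Gamma/S\le\delta$. With conditional probability $0.95$,
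$$\sup_{\mathcal D}|\psi-(f-\zeta)|\lesssim\sqrt C\,\epsilon_1f^*.$$
For large $C$ the left side is at most $\epsilon f^*/4$. Then $\psi$ is strictly larger at every feasible point with $f=(1+\epsilon)f^*$ than at an optimum $x^*$. By convexity, every minimizer of $\psi$ lies in $\mathcal D$.

If $S<\sqrt{\Gamma r}$, return one local solution instead. In both cases the error is
$$\lesssim\delta/\sqrt N+\min\{\delta,\sqrt{\delta\Gamma/S}\}. \tag{5}$$

It remains to count bits. Round the emitted numbers to precision $(Nr)^{-10}$, keeping $|s|\le1$. This preserves the convexity of $\psi$ and, by (2), changes $\psi(x)$ by at most $(Nr)^{-8}f(x)$. A local solution can be rounded in the same way and then projected onto the constraint: after scaling to $\|c\|_2=1$, (2) gives $f^*\ge1/R$ and bounds the norm of any 2-approximate solution by $2R^2$.

Thus a pair or a solution takes $O(nL)$ bits, and we may choose $b\le r$ with $b\gtrsim\min\{r,B/(nL)\}$. Substituting in (5) gives error $\lesssim L^3\mathcal E$. □

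### 3.2 A Hard Regression Instance

The instance contains a large random table and a pointer into it. The pointer is encoded by a bias too weak for one reducer to detect. We assume $B\le nr$, since otherwise the first term of $\mathcal E$ dominates.

**Parameters.** We choose large constants $C_1$, $C_2$ and $C_0$, in that order. Let $\lambda$ be the least odd integer above $C_1L$. Choose $K=2^k$ with
$$100\lambda^2\sqrt{r/n}\le K<200\lambda^2\sqrt{r/n}.$$
Then $k<\lambda$. Put $p=k+2\lambda$.

The pointer has $J$ blocks of $p$ bits. We take $J=1$ for the general bound, and $J=\lfloor(n-1)/(2p)\rfloor$ for bounded responses. Define
$$d=n-1-Jp,\qquad q=\Big\lceil\frac1J\max\Big\{d,\frac{C_2\lambda NB}{dK}\Big\}\Big\rceil,\qquad Q=Jq,\qquad M=KQ .$$
Then $d\ge\max\{Jp,n/3\}$ and $M\le(Nr)^2$. We call a quantity *negligible* if it is at most $(Nr)^{-20}$.

Fix $q$ distinct $\lambda$-element subsets $T$ of $[2\lambda]$. The table has $M$ indices $i=(j,\alpha,T)$, where $j\in[J]$ and $\alpha\in\{\pm1\}^k$. Draw the pointer $z\in\{\pm1\}^{Jp}$ and the table $\theta\in[-1,1]^{M\times d}$ uniformly and independently.

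**Rows.** The unknowns are $y\in\mathbb R^{Jp}$ and $w\in\mathbb R^d$. Split block $j$ of $y$ as $(y_j',y_j'')\in\mathbb R^k\times\mathbb R^{2\lambda}$, and split $z$ likewise. For $i=(j,\alpha,T)$ and $t\in[\lambda]$, let
$$h_i(y)=\lambda(k-\alpha^Ty_j'),\qquad\sigma_{it}(y)=\sum_{l\in T}y''_{jl}+\lambda+1-2t .$$
We describe a random row by its residual. Below, $\eta$ is a random sign.

- *Pointer rows.* For each $l\in[Jp]$, with probability $1/(3d)$, the residual is $W(y_l-\eta)$, where $W=\lambda d/J$ and $\mathbb E\eta=z_l/K$.
- *Table rows.* With probability $1/3$, draw $i,t,\eta$ uniformly and independently. Draw $\xi\in\{\pm1\}^d$ with independent coordinates and mean $\theta_i$. The residual is
$$\eta h_i(y)+\sigma_{it}(y)+(-1)^t\frac{\xi^Tw}{\lambda\sqrt d}.$$
- *Box rows.* With the remaining probability, which is at least $1/3$, draw $l\in[d]$ and $\eta$ uniformly. The residual is $(w_l-\eta)/\lambda$.

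**Lemma 3.** *In coordinates that do not depend on $(z,\theta)$, this distribution is balanced. For the second choice of $J$, all residuals at $(y,w)=0$ have magnitude at most $18f^*$.*

*Proof.* Multiply the constant terms by a variable $x_0$ constrained to equal 1. The pointer and box rows alone give a mean squared residual of at least
$$\frac{W^2}{6d}\big(x_0^2+\|y\|_2^2\big)+\frac{\|w\|_2^2}{3d\lambda^2}.$$
Rescale the coordinates so that this expression is $\|x\|_2^2$. A pointer row then has squared norm $12d$. The $w$-part of any other row has squared norm $3d$. Its remaining coefficients have squared norm at most $2\lambda^4$ before rescaling, and at most $3d$ afterwards, since $W\ge2\lambda^2$. This proves (1).

The pointer rows give $f^*\ge\lambda p/6$. For the second choice of $J$ we have $d\le3Jp$, so every constant term has magnitude at most $W\le3\lambda p\le18f^*$. □

All squared row norms lie in $[3d,12d]$. So $P$ is within a factor 2 of Euclidean row-norm sampling from the matrix with rows $P(a)\,a$.

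Call $i=(j,\alpha,T)$ *active* if $\alpha=z_j'$. There are $Q$ active indices. Define
$$v_i=-\mathbf 1[\alpha=z_j']\prod_{l\in T}z''_{jl},\qquad G=\theta^Tv\in\mathbb R^d,\qquad\kappa=\frac1{3M\lambda^2\sqrt d}.$$
Orthogonality of parities gives $\mathbb Evv^T=I/K$. Given $z$, the coordinates of $G$ are independent, and each is a sum of $Q$ independent uniform variables on $[-1,1]$. Let $\bar w$ denote $w$ clipped coordinatewise to $[-1,1]$.

**Lemma 4.** *We always have $f^*\le2\lambda^2$. With probability at least $0.99$ over $(z,\theta)$, all $(y,w)$ satisfy*
$$f(y,w)-f^*\ge\kappa\big(\|G\|_1+G^T\bar w-1\big).$$

*Proof.* At $y=z$, we have $h_i=0$ for active $i$ and $2\lambda\le h_i\le2\lambda k$ otherwise. If $z_j''$ has $e$ plus signs on $T$, then $\sigma_{it}(z)=2e+1-2t$, an odd integer of magnitude at most $2\lambda-1$. It follows that $F:=f(z,0)\le2\lambda^2$. Since $\lambda$ is odd, every active $i$ satisfies
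$$\sum_{t=1}^\lambda(-1)^t\operatorname{sign}\sigma_{it}(z)=(-1)^e=v_i. \tag{6}$$

*Lower bound on $f$.* Write a table residual as $\eta h_i+u$. Its absolute value averages over $\eta$ to $\max\{|h_i|,|u|\}$. Bound this below by $h_i$ if $i$ is inactive, and by $u\operatorname{sign}\sigma_{it}(z)$ if $i$ is active. At $y=z$, this replacement loses at most
$$2\Big(\frac{|\xi^Tw|}{\lambda\sqrt d}-1\Big)_+. \tag{7}$$

After the replacement, the table rows contribute an affine function to $f$. By (6), its gradient in $w$ is $\kappa G$. The sum of $h_i$ over all indices is constant, so its dependence on $y$ can be expressed through the $q$ active indices of each block. Each $y_l$ therefore has a coefficient of magnitude at most $\lambda q/(3M)=\lambda/(3JK)$.

On the other hand, the pointer rows for $y_l$ contribute their value at $z_l$ plus at least
$$\frac W{3dK}|y_l-z_l|=\frac\lambda{3JK}|y_l-z_l|.$$
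This offsets any gain from moving $y$ away from $z$. Adding the box rows,
$$f(y,w)\ge F+\kappa G^Tw+\frac1{3d\lambda}\sum_l(|w_l|-1)_+ .$$
By Hoeffding's inequality, $\|G\|_\infty\le\lambda\sqrt Q$ except with negligible probability. Since $M\ge Q\ge d$, this implies $\kappa\|G\|_\infty\le1/(3d\lambda)$, and hence $f(y,w)\ge F+\kappa G^T\bar w$.

*Upper bound on $f^*$.* Take $y=z$ and $w=-\operatorname{sign}G$. Fix $z$ and $i$. Over the joint randomness of $\theta$ and $\xi$, the terms $\xi_lw_l$ are independent. Their means vanish if $i$ is inactive. If $i$ is active, symmetry among the active indices shows that each mean has magnitude $\mathbb E|G_l|/Q\le Q^{-1/2}$. Thus $|\mathbb E\,\xi^Tw|\le\sqrt d$.

By Hoeffding's inequality, the expectation of (7) is at most $4\sqrt d\,e^{-(\lambda-1)^2/2}$, which is negligible. Markov's inequality now gives $f^*\le F-\kappa\|G\|_1+\kappa$ with probability at least $0.999$. □

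### 3.3 A Communication Lower Bound

By Lemma 4, an accurate output must correlate with $-G$. We now limit this correlation.

**Lemma 5.** *Suppose $J=1$ or $NB\ge nr$. If $(y,w)$ is the output of a one-round protocol on the random instance, then*
$$|\mathbb E\,G^T\bar w|\lesssim\sqrt{d\lambda NB/K}+1 .$$

*Proof.* It suffices to prove the bound for each setting of the protocol's coins. Split the input of reducer $\nu$ into its *payloads*, which are the vectors $\xi$, and its *header* $X_\nu$, which records the row types and all choices of $l,i,t,\eta$. The pointer and headers are jointly independent of $\theta$. Given the headers and $\theta$, the payloads are independent of $z$.

*Step 1: one header says little about $z$.* Let $Y_l$ be the sum of the signs $\eta$ in a reducer's pointer rows for coordinate $l$. Given $z$, it has variance at most $r/n$ and mean of magnitude at most $r/(nK)\le\sqrt{r/n}$. Call the header *quiet* if $|Y_l|\le2\lambda\sqrt{r/n}$ for all $l$. By Bernstein's inequality, for every $z$ this fails with probability at most $2ne^{-\lambda/2}$, which is negligible.

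Given the header, the bits $z_l$ are independent, with log-odds $Y_l\log\frac{K+1}{K-1}$. For a quiet header, their means have magnitude at most $0.03/\lambda$. Since $p\le3\lambda$, each value of a block of $z$ then has posterior probability at most twice its prior probability.

*Step 2: the case $J=1$.* We simulate the protocol from messages generated independently of $z$. Rejection sampling is used for a similar purpose in local privacy (Kasiviswanathan et al., 2011).

Let $\mathcal H_z$ be the law of a header given $z$, and let $\mathcal H$ be its average over $z$. For each reducer, draw $\lambda$ independent headers from $\mathcal H$, generate their payloads from $\theta$, and compute that reducer's message on each. Call these $\lambda N$ headers and messages the *pool*.

Now draw $z$ independently. By Step 1, $\mathcal H_z(X)\le2\mathcal H(X)$ for quiet $X$. Accept each quiet header independently with probability $\mathcal H_z(X)/(2\mathcal H(X))$, and reject all others. Give the final reducer the first accepted message of each reducer, and output zero if some reducer has none.

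Each trial succeeds with probability at least $1/3$, and an accepted header has law $\mathcal H_z$ conditioned on being quiet. So the simulated and true laws of $(z,\theta,w)$ are within total variation $N((2/3)^\lambda+2ne^{-\lambda/2})$. Since $|G^T\bar w|\le dQ$, the two expectations differ by at most 1.

In the simulation, let $\bar\theta=\mathbb E[\theta\mid\text{pool}]$. Lemma 1, applied conditionally on the pool's headers, gives $\mathbb E\|\bar\theta\|_F^2\le2\lambda NB$. The pointer and the rejection coins are independent of $(\theta,\text{pool})$. Therefore
$$|\mathbb E\,G^T\bar w|=|\mathbb E\,v^T\bar\theta\bar w|\le\sqrt{d\,\mathbb E\|\bar\theta^Tv\|_2^2}=\sqrt{\frac dK\,\mathbb E\|\bar\theta\|_F^2}\le\sqrt{\frac{2d\lambda NB}K}.$$

*Step 3: the case $NB\ge nr$.* Here $M\ge r$. We use the fingerprinting identity (Bun et al., 2017), in a form that we derive directly.

Let $U_\nu$ be the $M\times d$ matrix whose row $i$ is the sum of $\xi-\theta_i$ over reducer $\nu$'s table rows with index $i$. Suppose index $i$ occurs $m_i$ times among all reducers. By Laplace's rule of succession, the posterior mean of $\theta_i$, given $z$ and all the data, is the sum of its payloads divided by $m_i+2$. Thus $2\theta-\sum_\nu U_\nu$ has conditional mean zero, and
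$$\mathbb E\,G^T\bar w=\tfrac12\sum_\nu\mathbb E\,v^TU_\nu\bar w .$$

Let $\Pi_\nu$ be the message of reducer $\nu$. Given $z$, $\theta$ and all headers, the reducers' payloads are independent. We may therefore replace $U_\nu$ by $\bar U_\nu=\mathbb E[U_\nu\mid\theta,X_\nu,\Pi_\nu]$, and these matrices are conditionally independent with mean zero. Cauchy–Schwarz gives
$$|\mathbb E\,G^T\bar w|^2\le d\sum_\nu\mathbb E\|\bar U_\nu^Tv\|_2^2. \tag{8}$$

Let $\mu_\nu$ be the largest multiplicity of a table index in $X_\nu$. Given $\theta$ and $X_\nu$, Lemma 1 applies to $U_\nu$ with $\sigma^2=\mu_\nu$. Given $X_\nu$ alone, $v$ is independent of $\bar U_\nu$. Hence
$$\mathbb E\|\bar U_\nu^Tv\|_2^2\le2B\,\mathbb E\Big[\mu_\nu\big\|\mathbb E[vv^T\mid X_\nu]\big\|_{\rm op}\Big]. \tag{9}$$

For a quiet header, the conditional covariance of $v$ is block diagonal, and each block is $\preceq2I/K$ by Step 1. Each entry of the conditional mean has magnitude at most $(0.03/\lambda)^\lambda$, because it contains a parity of $\lambda$ bits. The operator norm in (9) is therefore at most $3/K$.

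Also, $\mu_\nu\le\lambda$ except with probability at most $M\binom r\lambda M^{-\lambda}\le M/\lambda!$, which is negligible. On the exceptional events, the bracket in (9) is at most $rM$. So (9) is $\lesssim\lambda B/K$, and (8) completes the proof. □

*Proof of the lower bound in Theorem 1.* Let $\gamma=\mathbb E\|G\|_1$. Khintchine's inequality gives $\gamma\gtrsim d\sqrt Q$, and the variance of $\|G\|_1$ is at most $dQ$.

Suppose a protocol achieves relative error $\kappa\gamma/(20\lambda^2)$ with probability $0.9$. By Lemma 4, with probability at least $0.89$,
$$-G^T\bar w\ge\|G\|_1-1-\gamma/10.$$
Since $-G^T\bar w\ge-\|G\|_1$ always, and $d$ is large,
$$-\mathbb E\,G^T\bar w\ge0.9\gamma-1-2\big(0.11\gamma+\sqrt{dQ}\big)\ge\gamma/2 .$$
But Lemma 5 and the choice of $q$ give $|\mathbb E\,G^T\bar w|\lesssim d\sqrt{Q/C_2}+1$. This is a contradiction for large $C_2$. Since $Q\le2\max\{d,C_2\lambda NB/(dK)\}$, we conclude that
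$$\epsilon^*\gtrsim\frac{\kappa\gamma}{\lambda^2}\gtrsim\frac1{\lambda^4K}\sqrt{\frac dQ}\gtrsim\frac1{\lambda^4}\min\Big\{\frac1K,\frac d{\sqrt{\lambda KNB}}\Big\}\gtrsim L^{-6}\min\Big\{\sqrt{\frac nr},\Big(\frac nr\Big)^{1/4}\frac n{\sqrt{NB}}\Big\}.$$

For completeness, we include the standard proof for the first term of $\mathcal E$. Now let $d=n-1$ and $\tau=\frac1{20}\sqrt{d/(Nr)}$, and draw $z\in\{\pm1\}^d$ uniformly. Use residuals $y_l-\eta$, with $l\in[d]$ uniform and $\mathbb E\eta=\tau z_l$. After multiplication by $\sqrt{2d}$ these rows are balanced, and their responses have magnitude at most $2f^*$.

Flipping $z_l$ changes the law of all $Nr$ rows by Kullback–Leibler divergence at most $3Nr\tau^2/d<0.01$. By Pinsker's inequality, any estimator has $y_lz_l\le0$ with probability at least $0.4$. With probability at least $1/3$, this happens on at least a tenth of the coordinates, and the relative error is then at least $\tau/10$. □

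## 4 An Example for Subsampled Solutions

In (Meng & Mahoney, 2013), reducers emit only solutions, and a further pass evaluates $f$ and a subgradient at each of them. The next example shows that this information can be much less useful than the messages of Algorithm 1.

**Theorem 2.** *There is a constant $C$ such that the following holds for $r\ge n\ge C$ and $N\le e^{n/C}$. Consider any rule that sees only the solution sets of $N$ independent samples of $r$ i.i.d. rows, together with the exact values and subgradients of $f$ on those sets. On one of two fixed balanced distributions, its relative error is $\gtrsim\sqrt{n/r}$ with probability at least $1/3$.*

*Proof.* Let $d=n-2$ and $\delta=\frac1{12}\sqrt{d/r}$. The unknowns are $t\in\mathbb R$ and $w\in\mathbb R^d$. The residual is:

- $w_l-\eta t$ with probability $1/4$, for uniform $l\in[d]$ and a uniform sign $\eta$;
- $t-\beta$ with probability $1/4+\delta/2$;
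- $t-3$ with probability $1/2-\delta/2$.

Under $P_1$, $\beta=1$. Under $P_2$, $\beta$ is uniform on $\{0,2\}$. For large $d$, multiplying the coefficients of $w$ by $2\sqrt d$ and the other coefficients by $\sqrt d$ makes both distributions balanced.

After minimizing over $w$, the first kind of row contributes $|t|/4$. Comparing slopes shows that, under $P_j$, the optimum has $t=j$ and $f-f^*\ge\delta|t-j|$. Since $f^*\le3$, every point has relative error at least $\delta/6$ under one of the two distributions. The two objectives agree on $\{t>2\}$.

Couple the samples so that only the values of $\beta$ differ. In one sample, let $r_1,r_2,r_3$ count the three kinds of rows, and let $D_l$ be the sum of the signs $\eta$ for coordinate $l$. Minimize $r$ times the sample objective over $w$. On $2<t<3$, under either distribution, the result has slope
$$Z=r_1+r_2-r_3-\sum_l|D_l| .$$

We have $\mathbb ED_l^2=r/(4d)$ and $\mathbb ED_l^4\le7(\mathbb ED_l^2)^2$. Hölder's inequality gives $\mathbb E|D_l|\ge\sqrt{r/(28d)}$, so $\mathbb EZ\le-\delta r$. Replacing one row changes $Z$ by at most 4. By the bounded differences inequality, $\Pr(Z\ge0)\le e^{-d/1152}$.

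With probability at least $2/3$, all $N$ samples therefore have $Z<0$. By convexity, all their minimizers have $t\ge3$. The coupled sample objectives differ by constants on $\{t>2\}$, so their solution sets coincide. The rule then receives the same input under $P_1$ and $P_2$, and its error is at least $\delta/6$ under one of them. □

## 5 Conclusion

For balanced i.i.d. row sampling, in the parameter range of Theorem 1, we have determined up to logarithmic factors the precision of one round of ℓ₁ regression. The optimum is attained either by one local solution or by a few rows with their dual multipliers. Three cases remain open here: dimension below $\log(Nr)$, the sharp rate for bounded responses when $NB<nr$, and $\ell_p$ regression for $1<p<2$.
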